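# A Sharp Threshold for Lazy Training in Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song et al. [1] initialize the two layers of a smooth network of width $m$ with standard deviations $\omega_1,\omega_2$ whose product is of order $m^{-1/2}$. They propose the ratio $\omega_2/\omega_1$ as a way to control lazy training. We ask at which ratio lazy training ends, and how. For gradient flow on a fixed data set, the answer depends on the polynomial degree $t$ needed to interpolate the inputs. Training is always lazy for $t=1$, and it is lazy for $t=2$ exactly when $\omega_2/\omega_1=o(\sqrt m)$. For $t\ge3$ it stops being lazy at the vanishing ratio $m^{-(t-3)/(2t+2)}(\log m)^{-(t-1)/(t+1)}$, up to a constant. Just beyond this point the flow still converges linearly and the relative change of the weights still tends to zero. Nevertheless, a single neuron escapes and the loss jumps below that of the linearized model. Under an eigenvector condition we find the exact threshold and escape time. When the top degree has multiplicity one, the jump removes all of the remaining loss.

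## 1 Introduction

Most convergence proofs for wide networks show that the weights move little and conclude that the network behaves like its linearization [2, 3]. This behavior is called lazy training [4]. A lazy network learns no features, so it matters where the lazy regime ends.

Song et al. [1] consider networks with $d$ inputs, width $m$, and Gaussian initialization satisfying
$$\omega_1\omega_2=(dm)^{-1/2}.$$
Up to constants, this family contains the LeCun and He schemes. An upper bound on the deviation from the linearized model leads them to expect lazy training when $\omega_2/\omega_1\to0$, and possibly non-lazy training when $\omega_2/\omega_1\to\infty$. They leave lower bounds open. This suggests a finer question: *at which ratio does lazy training end, and what does the network do when it ends?*

We show that the answer depends on the inputs through an integer $t$, the interpolation degree. Table 1 summarizes the result. For $t\ge3$ the transition occurs while $\omega_2/\omega_1\to0$. It is caused by one extreme neuron, and the usual measure of weight movement does not detect it.

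**Table 1.** The lazy regime when $\omega_1\omega_2=(dm)^{-1/2}$ and $\omega_1\to0$.

| Degree | Order of $\omega_2/\omega_1$ at which lazy training ends |
|---|---|
| $t=1$ | never |
| $t=2$ | $\sqrt m$ |
| $t\ge3$ | $m^{-(t-3)/(2t+2)}(\log m)^{-(t-1)/(t+1)}$ |

### 1.1 Summary of contributions

Let $\kappa=m\max(\omega_1,\omega_2)\,\omega_1^t$.

- We prove that $\kappa\to\infty$ is sufficient for linear convergence and necessary for lazy training.
- For $t\ge3$ we locate the end of lazy training at $\kappa\asymp(\log m)^{(t-1)/2}$. Below this level, as long as $\kappa\to\infty$, one neuron escapes and the loss deviates from the linearized loss by a constant.
- Under an eigenvector condition we give the exact threshold. When the top degree has multiplicity one, we also give the limiting loss curve.

### 1.2 Further related work

Chizat et al. [4] bound the linearization error of a general smooth model. Boix-Adserà and Littwin [5] make this bound tight in the worst case over models. When $\omega_2\le\omega_1$, their bound is informative over the whole fitting period only if $m\omega_1^{2t}\to\infty$. We show that the true exponent is $t+1$ and find the logarithmic correction.

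The closest results are the phase diagrams of Luo et al. [6] for ReLU and Chen et al. [7] for smooth activations. Both define the linear regime by the relative movement of the first layer, and their boundaries do not depend on the data. The diagram in [7] assigns the whole family in Table 1 to that regime. Kunin et al. [8] study unbalanced initializations for linear and piecewise linear activations.

Several ingredients of our proofs have precedents. The grading of a flat kernel by polynomial degree is described in [9]. The resulting separation of learning rates appears in [10], and a hierarchy of time scales by degree is studied in [11]. The trajectory length argument follows [1, 12]. The escape of well-aligned components from a small initialization is studied in [13, 14, 15]; here it competes with a lazy population that is fitting the same residual. Our decoupling step is a leave-out argument in the spirit of [16].

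**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Limits are taken as $m\to\infty$, in probability for random quantities. "With high probability" (w.h.p.) means with probability tending to one. Throughout, $L=\sqrt{2\log m}$.

## 2 Problem, definitions, and assumptions

Fix $x_1,\dots,x_n\in\mathbb R^d$ and $y\in\mathbb R^n$. Let $\Theta=(W,V)$ consist of neurons $\Theta_j=(w_j,v_j)\in\mathbb R^{d+1}$, and set
$$F(w)=(\phi(w^\top x_i))_{i\le n},\qquad \Phi(\Theta)=\sum_{j=1}^m v_jF(w_j),\qquad r=y-\Phi(\Theta),\qquad h=\tfrac12|r|^2.$$
Both layers follow $\dot\Theta=-\nabla h$ in time $\tau$, from independent $w_j\sim\mathcal N(0,\omega_1^2I)$ and $v_j\sim\mathcal N(0,\omega_2^2)$. By Cauchy–Schwarz,
$$|\Theta(\tau')-\Theta(\tau)|^2\le(\tau'-\tau)\,(h(\tau)-h(\tau')),\tag{1}$$
so the flow exists for all time. The tangent kernel is $K=\nabla\Phi\nabla\Phi^\top$. As in [4], the linearized model has residual $\tilde r(\tau)=e^{-\tau K(0)}r(0)$ and loss $\tilde h=\frac12|\tilde r|^2$.

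**Definition 1 (Interpolation degree).** Let $\mathcal E_k\subset\mathbb R^n$ be spanned by the vectors $((u^\top x_i)^l)_{i\le n}$ with $u\in\mathbb R^d$, $1\le l\le k$ and $\phi^{(l)}(0)\ne0$. The interpolation degree $t$ is the least $k$ with $\mathcal E_k=\mathbb R^n$.

Thus $\mathcal E_k$ is a sum of row spaces of the Khatri–Rao powers used in [1]. Let $\Pi_k$ be the orthogonal projection onto $\mathcal H_k=\mathcal E_k\cap\mathcal E_{k-1}^\perp$. From now on, subscripts on vectors in $\mathbb R^n$ denote these components, so $y_t=\Pi_ty$ and $r_{\le k}=\sum_{l\le k}\Pi_lr$. Define
$$P_k(u)=\frac{\phi^{(k)}(0)}{k!}\,\Pi_k\big((u^\top x_i)^k\big)_{i\le n},\qquad P=\sum_{k=1}^tP_k.$$
The map $P_k$ is homogeneous of degree $k$, and its values span $\mathcal H_k$.

**Assumption 1.** The following hold throughout.

- The activation is smooth, $\phi(0)=0$, and each derivative of positive order is bounded.
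- The degree $t$ is finite and $y_t\ne0$.
- $0<\omega_1\to0$ and $\omega_1\omega_2=O(m^{-1/2})$.

The first two items hold for tanh and GeLU, for any nonzero pairwise nonparallel inputs and almost all labels.

**Definition 2 (Lazy training).** Let
$$\Delta_\Theta=\sup_\tau\Big(\frac{|W-W(0)|}{|W(0)|}+\frac{|V-V(0)|}{|\Theta(0)|}\Big),$$
$$\Delta_K=\sup_\tau\|K(0)^{-1/2}KK(0)^{-1/2}-I\|,\qquad \Delta_h=\sup_\tau|h-\tilde h|.$$
Training is *lazy* if $\Delta_\Theta\to0$ and $\Delta_K\to0$.

## 3 Gradient flow

We first pass to coordinates in which the kernel is well conditioned. Put
$$\epsilon=\omega_1,\quad \omega=\max(\omega_1,\omega_2),\quad \gamma=\frac{\omega_1}{\omega},\quad\beta=\frac{\omega_2}{\omega},\quad \kappa=m\omega\epsilon^t,\quad \mu^2=m\omega^2\epsilon^{2t-2}.$$
Let $\theta_j=(u_j,a_j)=(w_j/\epsilon,v_j/\omega)$, $D=\sum_k\epsilon^k\Pi_k$ and $Q(u)=D^{-1}F(\epsilon u)$. Taylor's theorem gives
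$$\|\nabla^lQ_k(u)\|\le C|u|^{k-l}\quad(l\le k),\qquad \|\nabla^l(Q_k-P_k)(u)\|\le C\epsilon|u|^{k+1-l}\quad(l\le k+1).\tag{2}$$
Define
$$J(\theta)=[\,a\nabla Q(u),\ \gamma Q(u)\,],\qquad G=\frac1m\sum_jJ(\theta_j)J(\theta_j)^\top,\qquad g=\epsilon^{-t}Dr.$$
Then $K=m(\omega/\epsilon)^2DGD$, so $K$ may be replaced by $G$ in the definition of $\Delta_K$. Let $\Gamma=\operatorname{diag}(I_d,\gamma)$. In the time $s=\mu^2\tau$, the flow becomes
$$\theta_j'=\kappa^{-1}\Gamma J(\theta_j)^\top g,\qquad \epsilon^tD^{-1}r'=-Gg,\qquad -h'=\mathcal D:=g^\top Gg.\tag{3}$$

By passing to subsequences, we may assume that $(\beta,\gamma)$ converges to some $(\beta_*,\gamma_*)$. Then
$$G(0)\to G_*=\mathbb E_{u\sim\mathcal N(0,I)}\big[\beta_*^2\nabla P\nabla P^\top+\gamma_*^2PP^\top\big].$$
Every nonzero linear functional of $P$ is a nonconstant polynomial, and $\max(\beta_*,\gamma_*)=1$. Hence $G_*\succeq2c_0I$ for some $c_0>0$ depending only on the inputs and $\phi$. Let $S$ be the inverse of $\Pi_tG_*^{-1}\Pi_t$ on $\mathcal H_t$.

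At initialization, $\mathbb E|\Pi_k\Phi|^2\le Cm\omega_2^2\epsilon^{2k}$. Therefore $|r(0)|$ is bounded in probability, and $r_t(0)\to y_t$ if $t\ge2$ or $\kappa=O(1)$. In the proofs we work on the event $|r(0)|\le A$ and let $A\to\infty$ at the end. Constants $C$ may depend on $A$ unless stated otherwise.

Let $\ell^2=\frac1m\sum_j|\theta_j-\theta_j(0)|^2$. W.h.p., $\Delta_\Theta$ is within constant factors of $\sup_s\ell$. A small $\ell$ prevents the kernel from shrinking, although it does not prevent it from growing.

**Lemma 1.** *For every $\nu>0$ there is $\delta>0$ such that, w.h.p., every configuration with $\ell\le\delta$ satisfies*
$$G\succeq G_*-\nu I,\qquad \frac1m\sum_j|J(\theta_j)-J(\theta_j(0))|^2\le\nu+2n\|G-G_*\|.$$

See Appendix A for the proof.

**Theorem 1 (Convergence).** *If $\kappa\to\infty$, then w.h.p. the flow converges to a global minimum, with $h(\tau)\le h(0)e^{-2c_0\mu^2\tau}$. Moreover, $\kappa\Delta_\Theta$ is bounded in probability.*

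*Proof.* While $G\succeq c_0I$, we have $\mathcal D\ge c_0|g|^2\ge c_0|r|^2$. Hence $-|r|'=\mathcal D/|r|\ge\sqrt{c_0\mathcal D}$. Together with $\int\mathcal D\,ds\le h(0)$, this gives
$$|r(s)|\le|r(0)|e^{-c_0s},\qquad\int\big(\sqrt{\mathcal D}+|g|+|g|^2\big)\,ds\le C.\tag{4}$$
By (3), $\ell\le\kappa^{-1}\int\sqrt{\mathcal D}\,ds\le C/\kappa$. Lemma 1 and continuity show that $G\succeq c_0I$ for all time. The trajectory has finite length, so it converges. ∎

The next lemma, proved in Appendix B, describes the residual while the kernel is stable.

**Lemma 2.** *Suppose $\|G-G_*\|\le\nu\le c_0$ on $[0,s_1]$. Then on this interval:*

(a) $|r-\tilde r|\le C\nu$.

(b) $|r_t(s)-e^{-sS}r_t(0)|\le C(\nu+\epsilon)$.

(c) *$|g(s)|\le C$ for $s\ge t\epsilon$, and the same holds for the linearized flow.*

## 4 Lazy training

### 4.1 General conditions

Set $\alpha_m=\kappa/L^{t-1}$.

**Theorem 2 (Conditions for lazy training).**

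(a) *If training is lazy, then $\Delta_h\to0$ and $\kappa\to\infty$.*

(b) *If $\alpha_m\to\infty$, then training is lazy.*

(c) *If $t\le2$ and $\omega_1\omega_2\asymp m^{-1/2}$, then training is lazy if and only if $\kappa\to\infty$.*

The proof is in Appendix C.

### 4.2 Main result for degree at least three

Suppose $t\ge3$ and $\kappa\to\infty$. Assumption 1 gives $\beta^2\le C/(m\omega^2\epsilon^2)\le C/\kappa$. Hence $\omega_2/\omega_1\to0$, eventually $\kappa=m\omega_1^{t+1}$, and $G_*=\mathbb E[PP^\top]$. For $b\in\mathcal H_t$ define
$$M(b)=\max_{|u|=1}|\langle b,P_t(u)\rangle|,\qquad B_t=\int_0^\infty\frac{da}{(1+ta^2)^{t/2}},\qquad \alpha_+=\frac1{B_t}\int_0^\infty M(e^{-sS}y_t)\,ds.$$

**Theorem 3 (The end of lazy training).** *Let $t\ge3$, $\kappa\to\infty$ and $\alpha_m\to\alpha\in[0,\infty)$. There is $\alpha_-\in(0,\alpha_+]$, depending only on the data and $\phi$, for which the following hold.*

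(a) *If $\alpha>\alpha_+$, then training is lazy.*

(b) *If $\alpha<\alpha_-$, then $\Delta_K\to\infty$. There are constants $\rho_*,\delta_*>0$ and, w.h.p., times $\tau_0<\tau_*$ such that:*

- *$\sup_{\tau\le\tau_0}|r-\tilde r|\to0$ and $\mu^2(\tau_*-\tau_0)\to0$;*
- *at time $\tau_*$ one neuron has norm $\rho_*$, and the maximum norm of the others tends to zero;*
- *$h(\tau_*)\le\tilde h(\tau_*)-\delta_*$.*

(c) *If $Sy_t=\lambda y_t$, then one can take $\alpha_-=\alpha_+=M(y_t)/(\lambda B_t)$. For $\alpha<\alpha_+$,*
$$\mu^2\tau_*\to s_*:=-\lambda^{-1}\log(1-\alpha/\alpha_+).$$

(d) *If $\dim\mathcal H_t=1$ and $\alpha<\alpha_+$, then for every positive $s\ne s_*$ the loss at time $\tau=s/\mu^2$ tends to $\frac12|y_t|^2e^{-2\lambda s}\mathbf 1\{s<s_*\}$. Moreover,*
$$\Delta_h\to\tfrac12|y_t|^2(1-\alpha/\alpha_+)^2.$$

The proof is in Appendix D. It describes a race. Typical neurons reduce the top residual as $e^{-sS}y_t$. Meanwhile, the largest neurons start at size $L\omega_1$ and follow an equation of degree $t$, which can blow up in finite time. Training is lazy if the residual is exhausted first.

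**Remark 1.** Theorem 1 applies throughout Theorem 3. Thus $\Delta_\Theta\to0$ is compatible with an unbounded change of the kernel and a constant deviation of the loss.

**Remark 2.** The condition in (c) holds for every $y$ if $\dim\mathcal H_t=1$. By Schur's lemma, it also holds for every $y$ if a group of orthogonal symmetries of the inputs acts irreducibly on $\mathcal H_t$.

### 4.3 Order analysis

Let $\omega_1\omega_2=(dm)^{-1/2}$, so that $\omega_1^2=(dm)^{-1/2}(\omega_2/\omega_1)^{-1}$.

For $t=1$ we have $\kappa\ge\sqrt{m/d}$, so training is always lazy. For $t=2$, $\kappa$ is at least of order $m^{1/4}$ when $\omega_2\le\omega_1$, and it is of order $m^{1/4}(\omega_2/\omega_1)^{-1/2}$ otherwise. Hence training is lazy exactly when $\omega_2/\omega_1=o(\sqrt m)$.

For $t\ge3$, every ratio at least one gives $\kappa\le1$. For smaller ratios, $\alpha_m=\alpha$ corresponds to
$$\frac{\omega_2}{\omega_1}=\mathcal R_m(\alpha):=d^{-1/2}\,\alpha^{-\frac2{t+1}}\,m^{-\frac{t-3}{2t+2}}\,(2\log m)^{-\frac{t-1}{t+1}}.$$
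Fix $\eta>0$. Theorems 2 and 3, applied along subsequences, show that training is lazy below $(1-\eta)\mathcal R_m(\alpha_+)$ and is not lazy at any ratio above $(1+\eta)\mathcal R_m(\alpha_-)$. As $t$ grows, the exponent of $m$ approaches $-1/2$, the exponent of He initialization.

**Example.** Take $\phi=\tanh$, three unit inputs in the plane at angles $0,2\pi/3,4\pi/3$, and $y=(1,1,1)$. Then $t=3$ and, in polar coordinates, $P_3(u)=-\frac1{12}|u|^3\cos(3\varphi)\,y$. Thus $M(y_t)=1/4$, $\lambda=1/2$ and $B_3=1/\sqrt3$, which gives $\alpha_+=\sqrt3/2$. Lazy training ends at
$$\omega_2/\omega_1\sim(2\sqrt3\,\log m)^{-1/2}.$$

## 5 Conclusions and future work

The lazy regime in the initialization family of [1] is determined by the interpolation degree of the inputs. For degree at least three, it ends with the escape of one neuron and a jump in the loss.

Our results concern gradient flow with the data fixed. The order of the threshold is determined for almost all labels, but its exact constant is determined only under the eigenvector condition. When $\kappa$ stays bounded, we prove that training is not lazy in the sense of Definition 2, but we prove neither convergence nor a lower bound on $\Delta_h$. The effect of the escaping neuron on test error also remains open.

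## A Proof of Lemma 1

For a set $U$ of neurons, let $G_U$ be its contribution to $G$. Take
$$U=\{j:\ |\theta_j(0)|\le N,\ |\theta_j-\theta_j(0)|\le\sqrt\delta\}.$$
W.h.p., its complement contains a fraction at most $CN^{-2}+\delta$ of the neurons. By Cauchy–Schwarz and (2), the complement contributes at most $C(N^{-2}+\delta)^{1/2}$ to $\operatorname{tr}G(0)$. On $U$, the matrix $J$ changes by at most $C_N\sqrt\delta$.

Choosing $N$ large and then $\delta$ small makes $G_U$ as close to $G_*$ as desired. The first claim follows from $G\succeq G_U$. For the second, the terms outside $U$ contribute at most $2\operatorname{tr}G_{U^c}+2\operatorname{tr}G_{U^c}(0)$, and $\operatorname{tr}G_{U^c}\le n\|G-G_U\|$. ∎

We will also use the following consequence of (2) and Cauchy–Schwarz. For any set $U$, suppose $1+|\theta_j|\le b_j$ on $[0,s]$ for $j\in U$, with $\frac1m\sum_{j\in U}b_j^{4t}\le C$. Then
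$$\|G_U(s)-G_U(0)\|\le C\ell(s).\tag{5}$$

## B Proof of Lemma 2

Since $G\succeq c_0I$, the bounds (4) hold on $[0,s_1]$.

(a) Put $q=\epsilon^{-t}D(r-\tilde r)$. By (3),
$$\tfrac12(|r-\tilde r|^2)'=-q^\top G(0)q-q^\top(G-G(0))g\le-c_0|q|^2+2\nu|q||g|\le\nu^2|g|^2/c_0.$$
Now integrate.

(b) Integrating the second equation of (3) gives
$$G_*\int_0^sg=r_t(0)-r_t(s)+O(\nu+\epsilon).$$
Apply $S\Pi_tG_*^{-1}$ and use $g_t=r_t$. The function $Y=\int_0^sr_t$ then satisfies $Y'=r_t(0)-SY+O(\nu+\epsilon)$. Since $S\succ0$, variation of constants gives the claim uniformly in $s$.

(c) For $k<t$ let $E_k=|r_{\le k}|^2$. Whenever $G\succeq c_0I$,
$$E_k'=-2g_{\le k}^\top Gg\le-g_{\le k}^\top Gg_{\le k}+g_{>k}^\top Gg_{>k}\le-c_0\epsilon^{-2(t-k)}E_k+g_{>k}^\top Gg_{>k}.\tag{6}$$
Suppose $|g_{>k}|\le C$ for $s\ge(t-k-1)\epsilon$. Then for $s\ge(t-k)\epsilon$,
$$|g_k|^2\le\epsilon^{-2(t-k)}E_k\le A^2\epsilon^{-2t}e^{-c_0/\epsilon}+C.$$
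Downward induction from $|g_t|\le A$ proves the claim. The same argument applies with $G$ frozen at $G(0)$. ∎

## C Proof of Theorem 2

(a) Laziness gives $\sup_s\|G-G_*\|\to0$ and $\sup_s\ell\to0$. Thus (4) holds, and Lemma 2(a) gives $\Delta_h\to0$.

Suppose that $\kappa$ is bounded along a subsequence. Let $N_j=[a_j\nabla Q(u_j),Q(u_j)]$, evaluated at time zero, so that $N_j\Gamma=J(\theta_j(0))$. By (3), (4) and the second claim of Lemma 1,
$$\frac\kappa m\sum_jN_j(\theta_j(\infty)-\theta_j(0))=\int_0^\infty\frac1m\sum_jJ(\theta_j(0))J(\theta_j)^\top g\,ds=\int_0^\infty Gg\,ds+o(1).$$
The left side is $O(\kappa\sup_s\ell)=o(1)$. The component of the right side in $\mathcal H_t$ is $r_t(0)+o(1)$, which tends to $y_t\ne0$. This is a contradiction.

(b) W.h.p., $\max_j|\theta_j(0)|\le2L$. We also have $|\theta_j'|\le C\kappa^{-1}|g|(1+|\theta_j|)^t$. Since $L^{t-1}/\kappa\to0$, (4) and Grönwall's inequality give $1+|\theta_j|\le2(1+|\theta_j(0)|)$ for all time. Now apply (5) and Theorem 1.

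(c) By (a) and (b), only the case $t=2$ with $\kappa\to\infty$ and $\kappa=O(L)$ remains. Here $\kappa\ge c\sqrt m\,\epsilon$, so
$$\gamma\le\epsilon/\omega_2\le C\sqrt m\,\epsilon^2\le CL^2/\sqrt m.$$
By (2) and (3),
$$|u_j'|\le C\kappa^{-1}|g||a_j|(1+|u_j|),\qquad |a_j'|\le C\gamma^2|g|(1+|u_j|)^2.$$
While $|a_j-a_j(0)|\le1$, the first inequality gives
$$1+|\theta_j|\le b_j:=C(1+|u_j(0)|)e^{|a_j(0)|}.$$
W.h.p. $\max_jb_j=m^{o(1)}$, so the second inequality gives $|a_j-a_j(0)|=o(1)$. The bound therefore holds for all time. All moments of $b_j$ are bounded, so (5) and Theorem 1 apply. ∎

## D Proof of Theorem 3

Here $\gamma=1$, $\beta\to0$, $\epsilon=m^{-1/(t+1)+o(1)}$ and $\alpha_m\ge L^{1-t}$. By the proof of Theorem 1, both $G\succeq c_0I$ and (4) hold for all time. All statements below hold w.h.p.

### D.1 The largest neurons and the proof of (a)

Put $\xi_j=\theta_j/L$ and $\zeta=s/\alpha_m=(\epsilon L)^{t-1}\tau$. Every neuron solves
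$$\frac{d\xi}{d\zeta}=\mathcal X(\zeta,\xi):=L^{-t}J(L\xi)^\top g.$$
We again denote the coordinates of $\xi$ by $(u,a)$. For $b\in\mathcal H_t$ let $\Psi_b(u,a)=a\langle b,P_t(u)\rangle$. If $\rho:=\epsilon L|\xi|\le1$, then (2) gives, for $l=0,1$,
$$\|\nabla^l(\mathcal X-\nabla\Psi_{r_t})\|\le C|\xi|^{t-l}\Big(\sum_{k<t}|r_k|\rho^{k-t}+|r_t|\rho\Big).\tag{7}$$
This constant does not depend on $A$. Note that $|r_k|\rho^{k-t}=|g_k|(L|\xi|)^{k-t}$.

By Gaussian tail bounds, all $\xi_j(0)$ lie within $o(1)$ of the disc $\mathcal B=\{|u|\le1,\ a=0\}$. We compare the neurons with solutions of
$$\frac{d\xi}{d\zeta}=\nabla\Psi_{b(\zeta)}(\xi),\qquad b(\zeta)=e^{-\alpha\zeta S}y_t.\tag{8}$$

For a bounded open set $\mathcal C$, let $\mathcal I=\{j:\xi_j(0)\in\mathcal C\}$. The *reduced network* is obtained by initializing the neurons in $\mathcal I$ at zero, where they remain. Bars denote its quantities.

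**Lemma 3.** *Let $Z\le\infty$, with $Z<\infty$ if $\alpha=0$. Suppose that the solutions of (8) from $\mathcal B\setminus\mathcal C$ are uniformly bounded up to time $Z$. Let $R\to\infty$ satisfy $|\mathcal I|(LR)^{2t}\le m^{1/4}$. Let $\zeta_1$ be the minimum of $Z$ and the first time that $|\xi_j|=R$ for some $j\in\mathcal I$.*

*Then, uniformly up to $\zeta_1$,*
$$G=G_*+o(1),\qquad r_t=b(\zeta)+o(1),\qquad \max_{j\notin\mathcal I}|\xi_j|\le C,\qquad\int|g|\,d\zeta\le C.$$
*The same holds for the reduced network up to time $Z$.*

*Proof.* Let $C_1$ bound the stated solutions of (8). Stop the flow earlier if $\|G-G_*\|$ reaches $c_0$ or $\max_{j\notin\mathcal I}|\xi_j|$ reaches $C_1+1$.

By (4) and Cauchy–Schwarz,
$$\int_{s\le t\epsilon}|g|\,d\zeta\le C\sqrt\epsilon/\alpha_m=o(1).\tag{9}$$
Up to the stopping time we have $\int|g|\,d\zeta\le C$. This follows from (4) if $\alpha>0$, and from (9) and Lemma 2(c) if $\alpha=0$.

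For $j\notin\mathcal I$ we have $|d\theta_j/d\zeta|\le C|g|(1+|\theta_j|)$, so $1+|\theta_j|\le C(1+|\theta_j(0)|)$. The neurons in $\mathcal I$ contribute $o(1)$ to $G$. Hence (5) gives $G=G_*+o(1)$.

By Lemma 2(b) and the exponential decay in (4), $r_t-b\to0$ both uniformly and in $L^1(d\zeta)$. By (7), the difference between $\mathcal X$ and the field in (8), maximized over a fixed ball, then has integral $o(1)$. The field in (8) has an integrable Lipschitz constant on that ball. The neurons outside $\mathcal I$ start within $o(1)$ of $\mathcal B\setminus\mathcal C$, so Grönwall's inequality gives $|\xi_j|\le C_1+o(1)$ for them. Thus no early stop occurs.

Setting the neurons in $\mathcal I$ to zero changes $r(0)$, $G(0)$ and $\ell$ by $o(1)$. The proof of Theorem 1 and the argument above therefore apply to the reduced network. ∎

By Euler's identity, (8) conserves $|u|^2-ta^2$. A solution starting in $\mathcal B$ consequently satisfies
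$$\int_0^{|a(\zeta)|}\frac{dx}{(1+tx^2)^{t/2}}\le\int_0^\zeta\frac{|\langle b,P_t(u)\rangle|}{(1+ta^2)^{t/2}}\,d\zeta'\le\int_0^\zeta M(b)\,d\zeta'.\tag{10}$$
If $\alpha>\alpha_+$, the right side is at most $B_t\alpha_+/\alpha<B_t$. These solutions are then uniformly bounded for all time. Lemma 3, with $\mathcal C=\emptyset$ and $Z=\infty$, proves (a).

### D.2 Stability of blow-up

Write $\Psi=\Psi_{y_t}$ and $T=B_t/M(y_t)$. Let $\mathcal M$ be the set of unit vectors attaining $M(y_t)$, and put
$$\mathcal C_\delta=\{(\varrho\hat u,a):\ |\hat u|=1,\ \operatorname{dist}(\hat u,\mathcal M)<\delta,\ |\varrho-1|<\delta,\ |a|<\delta\}.$$
Consider an equation
$$d\xi/dz=\nabla\Psi(\xi)+e(z,\xi),$$
where $e$ and $\nabla_\xi e$ are continuous. Along a solution, define a stretched time and a relative error by
$$\sigma=\int_0^z|\xi|^{t-1}dz',\qquad \mathfrak e=\frac{|e|}{|\xi|^t}+\frac{\|\nabla_\xi e\|}{|\xi|^{t-1}}.$$
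Call a solution on $[0,z]$ *$\delta$-regular* if it starts in $\mathcal C_\delta$ and $\int\mathfrak e\,d\sigma\le\delta$ over every $\sigma$-interval of length at most one.

**Lemma 4.** *There are $\delta_0,\lambda_0>0$ and $C_0\ge1$, depending only on $\Psi$, with the following properties.*

(a) *Every $\delta_0$-regular solution satisfies, for $\sigma\le\sigma'$,*
$$C_0^{-1}e^{0.9\lambda_0(\sigma'-\sigma)}\le\frac{|\xi(\sigma')|}{|\xi(\sigma)|}\le C_0e^{1.1\lambda_0(\sigma'-\sigma)}.$$

(b) *For such a solution, if $|\xi(z)|\ge C_0$, then $\partial_\varrho|\xi(z)|\ge|\xi(z)|^2/C_0$, where $\varrho$ is the initial radius.*

(c) *For every $\nu>0$ there is $\delta(\nu)>0$ such that no solution remains $\delta(\nu)$-regular beyond $z=T+\nu$.*

*Proof.* Let $q=\partial_\varrho\xi$, let hats denote unit vectors, and put $H=\nabla^2\Psi(\hat\xi)$. Homogeneity gives
$$\frac{d\hat\xi}{d\sigma}=\nabla\Psi(\hat\xi)-(t+1)\Psi(\hat\xi)\hat\xi+O(\mathfrak e),\qquad \frac{d\log|\xi|}{d\sigma}=(t+1)\Psi(\hat\xi)+O(\mathfrak e),$$
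$$\frac{d\hat q}{d\sigma}=H\hat q-(\hat q^\top H\hat q)\hat q+O(\mathfrak e),\qquad \frac{d\log|q|}{d\sigma}=\hat q^\top H\hat q+O(\mathfrak e).$$

*The unperturbed attractor.* Suppose $e=0$. Let $\mathcal A$ be the set of maximizers of $\Psi$ on the unit sphere, and let $\lambda_0$ be $t+1$ times the maximum. The direction $\hat\xi$ follows gradient ascent on the sphere. A polynomial has finitely many critical values there, so $\mathcal A$ is asymptotically stable.

At a point of $\mathcal A$ we have $H\hat\xi=t\lambda_0\hat\xi$, and $H\preceq\lambda_0I$ on $\hat\xi^\perp$. Hence $c=\langle\hat\xi,\hat q\rangle$ satisfies, when nonnegative,
$$dc/d\sigma\ge(t-1)\lambda_0c(1-c^2)-C\operatorname{dist}(\hat\xi,\mathcal A).$$
Thus $\mathcal A_2=\{(x,x):x\in\mathcal A\}$ is asymptotically stable for the pair $(\hat\xi,\hat q)$.

*The initial conditions lie in its basin.* Start from $(\hat u,0)$ with $\hat u\in\mathcal M$. Then $u$ stays on its ray and $d|a|/dz=M(y_t)(1+ta^2)^{t/2}$. The solution blows up at time $T$, and
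$$\hat\xi\to(\sqrt t\,\hat u,\pm1)/\sqrt{t+1}\in\mathcal A.$$
The solution with initial radius $\varrho$ is $\varrho\,\xi(\varrho^{t-1}z)$. Therefore $q=\xi+(t-1)z\nabla\Psi(\xi)$, and $\hat q-\hat\xi\to0$.

*Perturbation.* Choose a compact subset of the basin containing neighborhoods of $\mathcal A_2$ and of these initial pairs. Given a small $\nu'>0$, there is $\Sigma$ such that all unperturbed orbits from this set are within $\nu'$ of $\mathcal A_2$ after time $\Sigma$. If $\delta$ is small, Grönwall's inequality places the perturbed orbits within $2\nu'$ of $\mathcal A_2$ on $[\Sigma,2\Sigma]$. Restarting at multiples of $\Sigma$ keeps them there.

After time $\Sigma$, the logarithmic growth rates of $|\xi|$ and $|q|$ are therefore $\lambda_0$ and $t\lambda_0$, up to $O(\nu'+\mathfrak e)$. This proves (a). It also proves (b), because $t\ge3$ and $\partial_\varrho|\xi|=\langle\hat\xi,q\rangle$.

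Finally, $z=\int|\xi|^{1-t}d\sigma$. By (a), the tail of this integral is uniformly small. On bounded intervals the integrand approaches that of an unperturbed solution from $\mathcal M\times\{0\}$ as $\delta\to0$. The unperturbed integral is $T$, which proves (c). ∎

### D.3 Choice of constants and the first large neuron

We treat two cases together.

- **Eigenvector case.** Here $Sy_t=\lambda y_t$ and $\alpha<\alpha_+=1/(\lambda T)$. Put $\chi=e^{-\alpha\lambda\zeta}$.
- **General case.** Here $\alpha<\alpha_-$, with $\alpha_-$ chosen below. Put $\chi=1$.

Use the clock $z=\int_0^\zeta\chi$. The field $\mathcal X/\chi$ then has the form considered in D.2.

Let $R=m^{c_1}$, where $c_1>0$ is so small that
$$R^{2t+2+C_2}\le m^{1/(2t+2)}.\tag{11}$$
The constant $C_2$, which appears in D.4, depends only on the data and $\phi$. Fix $0<\eta<\min(\delta_0,c_1/20)$ and take $\mathcal C=\mathcal C_\eta$.

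The initial radius $\varrho$ of a neuron is independent of its other coordinates. Its density is $CL^d\varrho^{d-1}m^{-\varrho^2}$, which is at most $m^{-1+2\eta}$ on $[1-\eta,1+\eta]$. Hence
$$\mathbb P(\xi_j(0)\in\mathcal C)\le m^{-1+2\eta},\qquad |\mathcal I|\le m^{3\eta}\le R.\tag{12}$$
The same density shows that, for every fixed $\delta>0$, some neuron starts in $\mathcal C_\delta$.

For the unperturbed equation, the second inequality in (10) is strict unless $u(0)\in\mathcal M$. By compactness, its solutions from $\mathcal B\setminus\mathcal C$ are uniformly bounded up to $z=T+3\nu$, for all small $\nu>0$. Fix such a $\nu$ and put $\delta_1=\min(\eta,\delta(\nu))$. Let $Z$ be the time at which $z=T+2\nu$. In the eigenvector case, $Z$ is finite for small $\nu$ because $\alpha\lambda T<1$.

In the eigenvector case, (8) is exactly the unperturbed equation in the clock $z$. In the general case, choose $\alpha_-\le\alpha_+$ so small that two things hold on $[0,Z]$: the solutions of (8) from $\mathcal B\setminus\mathcal C$ remain uniformly bounded, and $b(\zeta)-y_t$ contributes at most $\delta_1/4$ to $\mathfrak e$. Lemma 3 then applies in both cases.

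Consider any solution starting in $\mathcal C$, driven by $\mathcal X$ up to $\zeta_1$ or by $\bar{\mathcal X}$ up to $Z$, while its norm is at most $R^2$. By (9), the period $s\le t\epsilon$ moves it by $o(1)$ and contributes $o(1)$ to $\int\mathfrak e\,d\sigma$. After that period, (7) and Lemmas 2(c) and 3 give
$$\mathfrak e\le\delta_1/4+o(1),\tag{13}$$
provided $|\xi|$ stays bounded away from zero. Lemma 4(a) and continuity guarantee that it does.

Thus every such solution is $\delta_0$-regular, and those starting in $\mathcal C_{\delta_1}$ are $\delta_1$-regular. Some neuron starts in $\mathcal C_{\delta_1}$, so Lemma 4(c) gives
$$z(\zeta_1)\le T+\nu.\tag{14}$$
In particular, some neuron reaches norm $R$ at time $\zeta_1<Z$.

### D.4 Decoupling the large neurons

For $j\in\mathcal I$, let $\xi_j^\circ$ be the solution driven by $\bar{\mathcal X}$ from $\xi_j(0)$. We prove
$$|\xi_j-\xi_j^\circ|\le1\quad\text{on }[0,\zeta_1].\tag{15}$$

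For $j\notin\mathcal I$ put $e_j=\theta_j-\bar\theta_j$. Write $\psi(\theta)=aQ(u)$, so that $J=\nabla\psi$ and $\Phi=\epsilon D\sum_j\psi(\theta_j)$. Both $\theta_j$ and $\bar\theta_j$ have norm $O(L)$, so Taylor's theorem gives
$$\frac{L^{t-1}}2\frac d{d\zeta}\sum_{j\notin\mathcal I}|e_j|^2\le(g-\bar g)^\top\sum_{j\notin\mathcal I}\big(\psi(\theta_j)-\psi(\bar\theta_j)\big)+CL^{t-1}(|g|+|\bar g|)\sum_{j\notin\mathcal I}|e_j|^2.$$
The first term on the right equals
$$-\epsilon^{-t-1}|r-\bar r|^2-(g-\bar g)^\top\sum_{j\in\mathcal I}\psi(\theta_j).$$
Grönwall's inequality now yields $\sum|e_j|^2\le C|\mathcal I|(LR)^{t+1}\le m^{1/4}$.

Abbreviate $J_j=J(\theta_j)$ and $\bar J_j=J(\bar\theta_j)$. Then
$$L^{t-1}\,de_j/d\zeta=\bar J_j^\top(g-\bar g)+(J_j-\bar J_j)^\top g.$$
Multiplying by $\bar G^{-1}\bar J_j/m$ and summing gives
$$g-\bar g=\frac{L^{t-1}}m\sum_{j\notin\mathcal I}\bar G^{-1}\bar J_j\frac{de_j}{d\zeta}+O(m^{-3/8+o(1)}|g|).$$
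By Lemma 3, the supremum and total variation of each $\bar G^{-1}\bar J_j$ are at most a fixed power of $L$. Integration by parts therefore gives
$$\sup_{\zeta\le\zeta_1}\Big|\int_0^\zeta(g-\bar g)\Big|\le m^{-1/3}.$$

For $j\in\mathcal I$, the matrix $L^{-t}J(L\xi_j)$ has supremum and total variation at most $CR^{2t}$. A second integration by parts gives
$$\Big|\int_0^\zeta(\mathcal X-\bar{\mathcal X})(\xi_j)\Big|\le CR^{2t}m^{-1/3}.$$
While $|\xi_j-\xi_j^\circ|\le1$ and $s\ge t\epsilon$, the Lipschitz constant of $\bar{\mathcal X}$ between these two points is at most $C'\chi|\xi_j|^{t-1}$. Here $C'$ depends only on the data and $\phi$, since $|\bar r_t|\le\chi|y_t|+o(1)$ and the other terms in (7) have coefficients $o(1)$.

By Lemma 4(a) and (9), the integral of the Lipschitz constant is at most $C_2\log R$. Grönwall's inequality and (11) give
$$|\xi_j-\xi_j^\circ|\le CR^{2t+C_2}m^{-1/3}=o(1),$$
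which proves (15).

### D.5 Only one neuron is far ahead

Condition on $\mathcal I$ and on the neurons outside it. This fixes $\bar{\mathcal X}$. The initial points of the neurons in $\mathcal I$ are independent, with their original law conditioned on $\mathcal C$. Work on the event that the regularity conclusion of D.3 holds for $\bar{\mathcal X}$. This event is determined by the conditioning.

For $\zeta\le Z$, let $\mathcal U_\zeta\subset\mathcal C$ consist of the initial points whose solution under $\bar{\mathcal X}$ stays below norm $2R$ on $[0,\zeta]$ and has norm at least $R^{1/4}$ at time $\zeta$.

Take a point of $\mathcal U_\zeta$ and decrease $\varrho$ with $(\hat u,a)$ fixed. By Lemma 4(b), $1/|\xi(\zeta)|$ increases at rate at least $1/C_0$ whenever $|\xi(\zeta)|\ge C_0$. By Lemma 4(a), the whole solution stays below $2C_0R<R^2$ during this deformation, so it remains regular. Thus $\mathcal U_\zeta$ meets each radial segment in a set of diameter at most $C_0R^{-1/4}$. Its measure under the original law is at most $C_0R^{-1/4}m^{-1+2\eta}$.

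Let $T_i$ be the first time that $|\xi_i^\circ|=R/2$. It is conditionally independent of $\xi_j(0)$ for $j\ne i$. Also,
$$\mathbb E\big[|\mathcal I|(|\mathcal I|-1)\big]\le m^2\,\mathbb P(\xi_1(0)\in\mathcal C)^2.$$
By (12), the expected number of pairs $i\ne j$ in $\mathcal I$ with $T_i\le Z$ and $\xi_j(0)\in\mathcal U_{T_i}$ is therefore at most $C_0m^{4\eta}R^{-1/4}=o(1)$. So there is no such pair.

Let $i$ be a neuron that reaches $R$ at time $\zeta_1$, and set $\zeta_0=T_i$. By (15), $\zeta_0\le\zeta_1$ and
$$R/3\le|\xi_i(\zeta_0)|\le R,\qquad \max_{j\ne i}|\xi_j(\zeta_0)|\le R^{1/4}+1.$$
Let $s_0,\tau_0$ be the corresponding times. We have $s_0>t\epsilon$, so Lemmas 2 and 3 give
$$\sup_{\tau\le\tau_0}|r-\tilde r|=o(1),\qquad |r_{\le k}(\tau_0)|\le C\epsilon^{t-k},\qquad |r(\tau_0)|\le|y_t|+o(1).\tag{16}$$

### D.6 The jump and the proofs of (b) and (c)

Consider the window $\zeta_0\le\zeta\le\zeta_0+L^2R^{1-t}$. By (4) and Cauchy–Schwarz, $\int|g|\,d\zeta\le R^{(1-t)/2}m^{o(1)}$ over this window. Since $|\mathcal X|\le C|g|(1+|\xi|)^t$, each $\xi_j$ with $j\ne i$ moves by at most
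$$R^{t/4+(1-t)/2}m^{o(1)}\le R^{-1/5}.$$
Throughout the window, these neurons therefore satisfy $\max_{j\ne i}|\Theta_j|=o(1)$, and their contribution to $G$ is
$$G_{-i}=G_*+o(1).\tag{17}$$

We now show that the low-degree errors created by neuron $i$ cannot stop it. In this subsection, constants do not depend on $A$ or on small $\nu$. Any such dependence is absorbed in the $o(1)$ terms.

Let $\rho(\tau)=\max_{[\tau_0,\tau]}|\Theta_i|$, so that $\rho\ge\epsilon LR/3$. Fix a small constant $\rho_*$. Let $\tau_*$ be the first time at which equality occurs in one of
$$\rho\le\rho_*,\qquad\zeta-\zeta_0\le LR^{1-t},\qquad |r_t-r_t(\tau_0)|\le\sqrt{\rho_*},\qquad |r_{\le k}|\le\sqrt{\rho_*}\,\rho^{t-k}\quad(k<t).\tag{18}$$
All of these inequalities are strict at $\tau_0$, by (16). We show that the last three remain strict.

*Elapsed time.* Up to $\tau_*$, and while $\rho\le2C_0|\Theta_i|$, the bounds (7), (13) and (18) give $\mathfrak e\le\delta_0/4+o(1)+C\sqrt{\rho_*}$ along neuron $i$. For small $\rho_*$ it thus remains $\delta_0$-regular. Lemma 4(a) then gives $\rho\le C_0|\Theta_i|$, so regularity persists up to $\tau_*$.

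Since $d\sigma=\chi|\Theta_i|^{t-1}d\tau$, Lemma 4(a) also gives
$$\zeta-\zeta_0\le CR^{1-t},\qquad\int_{\tau_0}^\tau\rho^{2t}\,d\tau'\le C\rho(\tau)^{t+1}.\tag{19}$$
Hence the second inequality in (18) is strict.

*Top degree.* Let $f^i=v_iF(w_i)$. By (3),
$$r(s_0)-r(s)=f^i(s)-f^i(s_0)+\epsilon^{-t}D\int_{s_0}^sG_{-i}\,g.\tag{20}$$
Its top component gives $|r_t-r_t(\tau_0)|\le C\rho^{t+1}+o(1)$. Hence the third inequality is strict.

*Lower degrees.* By (18), $|r_l|\le C\rho^{t-l}$ for all $l\le t$. Write (6) in the time $\tau$ and use (17) and (2):
$$\begin{aligned}
\dot E_k&\le-c_0m\epsilon^{2k}E_k+C\sum_{l>k}(m\epsilon^{2l}+\rho^{2l})|r_l|^2\\
&\le-c_0m\epsilon^{2k}E_k+Cm\epsilon^{2k+2}\rho^{2(t-k-1)}+C\rho^{2t}.
\end{aligned}$$
The function $\rho$ is nondecreasing and $\epsilon/\rho\to0$. Using (16) and (19), we obtain
$$E_k\le o(1)\,\rho^{2(t-k)}+C\min\Big\{\frac{\rho^{2t}}{m\epsilon^{2k}},\ \rho^{t+1}\Big\}.$$
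If $2k\le t+1$, then $m\epsilon^{2k}\ge\kappa\ge1$, and the first term in the minimum is at most $\rho^{2(t-k)+2}$. If $2k>t+1$, the second term has the same bound. In both cases
$$|r_{\le k}|\le(o(1)+C\rho_*)\,\rho^{t-k},$$
so the last inequality in (18) is strict for small $\rho_*$.

It follows that $|\Theta_i(\tau_*)|=\rho_*$. By Lemma 4(a), the last passage from norm $\rho_*/2$ to norm $\rho_*$ takes time at most $C\rho_*^{1-t}$. Inequality (1) then gives
$$h(\tau_0)-h(\tau_*)\ge c\rho_*^{t+1}.\tag{21}$$
By (16) and Lemma 2(c), $\tilde h=h(\tau_0)+o(1)$ throughout the window. This proves the loss gap in (b).

By (16) and (21), $|r_t|$ also falls by a constant. But $r_t'=-(Gg)_t$, and $\int|g|\,ds=o(1)$ over the window. Hence $\sup\|G\|\to\infty$, and so $\Delta_K\to\infty$. This completes (b).

For (c), note that $\tau_*$ is the first time any neuron has norm $\rho_*$, so it does not depend on $\nu$. By (14) and (19), its clock value is at most $T+\nu+o(1)$. Conversely, (10) and Lemma 3 with $\mathcal C=\emptyset$ show that all neurons have norm $O(\epsilon L)$ up to clock value $T-\nu$. The clock value of $\tau_*$ therefore tends to $T$. Since $e^{-\alpha\lambda\zeta}=1-\alpha\lambda z$ and $s=\alpha_m\zeta$, we obtain $\mu^2\tau_*\to s_*$.

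### D.7 Collapse of the loss and the proof of (d)

Consider the part of the window where $LR^{1-t}\le\zeta-\zeta_0\le L^2R^{1-t}$. It lies after $\tau_*$. There $s-s_0\ge\epsilon\ge\mu^2$, by (11) and $\mu^2=\kappa\epsilon^{t-1}$. Since $\int\mathcal D\,ds\le C$, this part contains a time $s$ with
$$(s-s_0)\,\mathcal D(s)\le C/\log L=o(1).\tag{22}$$
At this time $|r_{<t}|^2\le\epsilon^2|g|^2\le C\epsilon^2\mathcal D=o(1)$.

Take the inner product of (20) with $r(s)$ and bound the three terms on the right.

- We have $\langle r(s),f^i(s)\rangle=v_i\dot v_i$. Here $|\dot v_i|\le\mu\sqrt{\mathcal D}$, and (1) gives $|v_i|\le1+C\sqrt{s-s_0}/\mu$. So this term is $O(\sqrt{(s-s_0)\mathcal D})$.
- The term $\langle r(s),f^i(s_0)\rangle$ is $o(1)$, since $\Theta_i(s_0)=o(1)$.
- The last term is $g(s)^\top\int_{s_0}^sG_{-i}g$. By (4) and (17), it is also $O(\sqrt{(s-s_0)\mathcal D})$.

By (22), all three are $o(1)$. Consequently
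$$\langle r_t(s),\ r_t(s_0)-r_t(s)\rangle=o(1).$$
If $\dim\mathcal H_t=1$, the two factors are scalars. By (16) and (21), the second is bounded away from zero. Hence $r_t(s)=o(1)$, so the loss is $o(1)$ at this time and at all later times.

At fixed times $0<s<s_*$, Lemma 2(b) and (c) give $h\to\frac12|y_t|^2e^{-2\lambda s}$. This proves the limiting loss curve.

Finally, $h-\tilde h=o(1)$ up to $\tau_0$, and both losses are nonnegative and nonincreasing. At the end of the window, $h=o(1)$ while $\tilde h=h(\tau_0)+o(1)$. Therefore
$$\Delta_h=h(\tau_0)+o(1)\to\tfrac12|y_t|^2e^{-2\lambda s_*}=\tfrac12|y_t|^2(1-\alpha/\alpha_+)^2.\qquad∎$$
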